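# Nesterov accelerated BFGS attains the optimal linear rate for every momentum sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov accelerated BFGS (NA-BFGS) takes a quasi-Newton step from an extrapolated point. Its existing analysis requires an almost exact initial Hessian and a momentum that dies out geometrically. We ask which momentum parameters make the method accelerated in Nesterov's sense, and show that every sequence in $[0,1]$ does. Started from $B_0=LI$, with unit steps and no restarts, NA-BFGS reduces the objective error by the factor $4\exp(-k/(750\sqrt\kappa))$ in any dimension, where $\kappa$ is the condition number. The objective may contain an arbitrary convex nonsmooth term. The bound is global when the smooth part is quadratic, and otherwise holds in a neighbourhood of radius of order $\kappa^{-1/4}$. On this class of problems the result is sharp in three ways. It fails for every constant momentum above $1$, it fails for every other update in the convex Broyden class at any constant positive momentum, and the order of the radius cannot be enlarged.

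**Keywords:** Nesterov accelerated BFGS, Momentum, Accelerated linear convergence, Variable metric FISTA, Broyden class, Non-asymptotic analysis

## 1 Introduction

We study the Nesterov accelerated BFGS method for the problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+\psi(x),\tag{1}$$

where $f$ is $m$-strongly convex with $L$-Lipschitz gradient and $\psi$ is convex. The usual setting of the method is $\psi=0$. A general $\psi$ with quadratic $f$ covers the elastic net and strictly convex quadratic programming.

Put $\kappa=L/m$. Nesterov's method solves (1) to accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations, which is optimal in high dimension [2]. Its momentum must be tuned to $\kappa$ or controlled by restarts [4]. With momentum $0$ or $1$, the contraction factor is only $1-\Theta(1/\kappa)$, even on quadratics.

For BFGS with unit steps and $B_0=LI$, Rodomanov and Nesterov [5] proved a linear rate $1-\Theta(1/\kappa)$ and a superlinear bound that takes effect after order $d\ln\kappa$ iterations. Their neighbourhood has scaled radius of order $\max\{1/\kappa,1/(d\ln\kappa)\}$. Jin and Mokhtari [6] obtained a dimension-free superlinear rate from an accurate initial matrix. The BFGS update can also accelerate on its own: Tyurin et al. [7] proved an $O(\epsilon^{-1/2})$ bound for BFGS with a line search and no momentum on a class of linear-predictor objectives.

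NA-BFGS, due to Ninomiya [8], combines the two methods. Sahu and Pattanaik [1] proved a local rate $(1/k)^{k/4}$ for it. They assume that $B_0$ is close to the Hessian in Frobenius norm, and that the momentum starts at $O(1/\kappa)$ and decays geometrically. Analyses of variable metric FISTA allow large momentum. However, they require the matrices to decrease [9], possibly up to summable errors [10] or scalar factors that enter the rate [11], and BFGS matrices are not monotone. Other accelerated quasi-Newton schemes use different updates and safeguards [12, 13].

This leaves a basic question: **for which momentum parameters is Nesterov accelerated BFGS actually accelerated?** To our knowledge, no accelerated bound is known for any positive momentum. We prove the following.

- Every momentum sequence in $[0,1]$ gives $O(\sqrt\kappa\log(1/\epsilon))$ iterations. This holds globally for quadratic $f$, and within scaled radius of order $\kappa^{-1/4}$ in general (Theorem 1).
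- For quadratic $f$, the classical momentum choices keep their classical bounds, although the metric is not monotone (Theorem 2).
- Among all convex Broyden updates and constant momenta $\mu>0$, the worst-case amplification of the error is finite exactly for BFGS with $\mu\le1$ (Theorem 3).
- The order $\kappa^{-1/4}$ of the radius is optimal (Theorem 4).

Sections 2–4 give the notation, the algorithm and the assumptions. Section 5 contains the basic lemmas. Section 6 proves the accelerated rates, Section 7 shows that superlinear convergence is retained, and Section 8 proves sharpness.

## 2 Notation

Let $x_*$ minimize $F$, and put $F_*=F(x_*)$ and $A=\nabla^2f(x_*)$. For $C\succeq0$, write $\|w\|_C^2=\langle Cw,w\rangle$. Let $M$ be the Lipschitz constant of the Hessian at $x_*$, as in Section 4. We define

$$e(x)=2(F(x)-F_*),\qquad e_k=e(x_k),\qquad \hat M=\frac{M}{m^{3/2}},\qquad \sigma_0=\hat M\sqrt{e_0}.$$

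For $\psi=0$, this $\sigma_0$ agrees to first order with the quantity $\hat M\|x_0-x_*\|_A$ of [1, 6].

As in those papers, we use the weighted variables $A^{1/2}(x-x_*)$ and $A^{-1/2}B_kA^{-1/2}$. The algorithm commutes with this change of variables. Sections 5–7 are written in the weighted variables, without new symbols, so that there

$$x_*=0,\qquad A=I,\qquad\|\nabla^2f(x)-I\|\le\hat M\|x\|.\tag{2}$$

## 3 Nesterov accelerated BFGS

**Algorithm 1** (NA-BFGS). Choose $x_0\in\operatorname{dom}\psi$ and $B_0\succ0$, and set $x_{-1}=x_0$. For $k=0,1,\dots$:

1. Set $v_k=x_k-x_{k-1}$ and $z_k=x_k+\mu_kv_k$.
2. Compute $x_{k+1}=\arg\min_x\{\langle\nabla f(z_k),x-z_k\rangle+\frac12\|x-z_k\|_{B_k}^2+\psi(x)\}$.
3. Set $s_k=x_{k+1}-z_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(z_k)$.
4. Update
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{\langle B_ks_k,s_k\rangle}+\frac{y_ky_k^T}{\langle y_k,s_k\rangle}.$$

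For $\psi=0$, step 2 reads $x_{k+1}=z_k-B_k^{-1}\nabla f(z_k)$, and this is the method of [1, 8]. For other $\psi$ we assume that step 2 is solved exactly. If $s_k=0$, then $x_{k+1}=x_*$ and the method stops, so we only consider iterations with $s_k\neq0$.

Note that $v_{k+1}=\mu_kv_k+s_k$. We also write

$$b_k=B_ks_k,\qquad q_k=\langle b_k,s_k\rangle,\qquad C_0=B_0,\qquad C_{k+1}=B_k-\frac{b_kb_k^T}{q_k},\qquad K_k=\|v_k\|_{C_k}^2 .$$

The quantity $K_k$ will serve as a kinetic energy.

## 4 Assumptions

1. The function $f$ is $C^2$ with $mI\preceq\nabla^2f\preceq LI$, where $m>0$. The function $\psi$ is proper, closed and convex.
2. For all $x$, $\|\nabla^2f(x)-\nabla^2f(x_*)\|\le M\|x-x_*\|$. For quadratic $f$ we take $M=0$.
3. For some $\kappa\ge1$, $A\preceq B_0\preceq\kappa A$.
4. The parameters $\mu_k$ lie in $[0,1]$. They are otherwise arbitrary and may depend on the iterates.

From now on, $\kappa$ is the constant in Assumption 3. The choice $B_0=LI$ gives $\kappa=L/m$. All four assumptions are in force in Sections 5–7.

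## 5 Important Lemmas

Put $\tau_k=\hat M\max(\|z_k\|,\|x_{k+1}\|)$. Then $y_k=J_ks_k$, where $J_k\succ0$ is the mean Hessian on $[z_k,x_{k+1}]$, and $\|J_k-I\|\le\tau_k$ by (2).

**Lemma 1.** *For every $w$,*

$$\|w\|_{C_{k+1}}^2=\|w\|_{B_k}^2-\frac{\langle b_k,w\rangle^2}{q_k}=\min_{t\in\mathbb R}\|w-ts_k\|_{B_k}^2.\tag{3}$$

*In particular, $C_{k+1}s_k=0$. Moreover, $0\preceq C_{k+1}\preceq B_{k+1}\preceq C_{k+1}+(1+\tau_k)I$.*

*Proof.* Minimizing over $t$ gives (3). The last bound follows from the Cauchy–Schwarz inequality $\langle J_ks_k,w\rangle^2\le\langle J_ks_k,s_k\rangle\|w\|_{J_k}^2$. □

The next lemma shows that the errors $\tau_k$ affect the spectrum only through their squares. This is the source of the exponent $1/4$.

**Lemma 2.** *Let $0<\eta\le\frac14$ and $\sum_{j<k}\tau_j^2\le\eta^2$. Then $(1-3\eta)I\preceq B_k\preceq(\kappa+4\eta)I$. If $M=0$, then $I\preceq B_k\preceq\kappa I$.*

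*Proof.* Let $j<k$, and suppose $\ell I\preceq B_j\preceq\Lambda I$ with $0<\ell\le1-2\eta$ and $\Lambda\ge1+2\eta$. Put $u=s_j/\|s_j\|$ and write $J_ju=\alpha u+r$ with $r\perp u$. Then $|\alpha-1|\le\eta$ and $\|r\|\le\tau_j$.

Let $w=\xi u+w'$ with $w'\perp u$. By (3), $\ell\|w'\|^2\le\|w\|_{C_{j+1}}^2\le\Lambda\|w'\|^2$. Also,

$$\|w\|^2_{B_{j+1}}-\|w\|^2_{C_{j+1}}=\alpha\xi^2+2\xi\langle r,w'\rangle+\frac{\langle r,w'\rangle^2}{\alpha}.$$

Using $2|\xi\langle r,w'\rangle|\le\eta\xi^2+\tau_j^2\|w'\|^2/\eta$ and $1/\alpha\le1/\eta$, we obtain

$$(\ell-\tau_j^2/\eta)I\preceq B_{j+1}\preceq(\Lambda+2\tau_j^2/\eta)I .$$

Start from $\ell=1-2\eta$ and $\Lambda=\kappa+2\eta$, and iterate. If $M=0$, let $\eta\to0$. □

Now fix $\eta=10^{-3}$ and $\mathcal U=\{x:\hat M\|x\|\le\eta\}$. Since $-\nabla f(0)\in\partial\psi(0)$, (2) gives

$$e(x)\ge(1-\eta)\|x\|^2\qquad(x\in\mathcal U).\tag{4}$$

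Call iteration $k$ *regular* if $x_0,\dots,x_{k+1},z_0,\dots,z_k\in\mathcal U$ and $\sum_{j<k}\tau_j^2\le\eta^2$. By Lemmas 1 and 2, the second condition alone implies

$$(1-3\eta)I\preceq B_k\preceq(\kappa+4\eta)I,\qquad C_k\preceq B_k\preceq C_k+(1+\eta)I.\tag{5}$$

**Lemma 3.** *If iteration $k$ is regular and $w\in\mathcal U$, then*

$$e_{k+1}\le e(w)+2\langle b_k,w-z_k\rangle-(1-\eta)\|w-z_k\|^2-(1-5\eta)q_k.\tag{6}$$

*If $M=0$, this holds for all $k$ and $w$ with $\eta$ replaced by $0$.*

*Proof.* Step 2 gives $-\nabla f(z_k)-b_k\in\partial\psi(x_{k+1})$. Together with (2), this yields

$$\begin{aligned}
\psi(x_{k+1})&\le\psi(w)+\langle\nabla f(z_k)+b_k,w-x_{k+1}\rangle,\\
f(x_{k+1})&\le f(z_k)+\langle\nabla f(z_k),s_k\rangle+\tfrac{1+\eta}2\|s_k\|^2,\\
f(z_k)&\le f(w)-\langle\nabla f(z_k),w-z_k\rangle-\tfrac{1-\eta}2\|w-z_k\|^2.
\end{aligned}$$

Add the three inequalities and use $\langle b_k,w-x_{k+1}\rangle=\langle b_k,w-z_k\rangle-q_k$. By (5), $(1+\eta)\|s_k\|^2\le(1+5\eta)q_k$, which proves (6). For $M=0$, use $B_k\succeq I$ instead. □

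## 6 Accelerated Linear Convergence of Nesterov Accelerated BFGS

The argument follows the multiplier method for damped oscillations [14]. We find a decreasing energy, and then use a second functional to bound the sum of its future values. Define

$$\Phi_k=e_k+\tfrac13e_{k-1}+1.94K_k,\qquad \Delta_k=q_k+2\sqrt{\gamma_k}\,|\rho_k|+1.12\,\gamma_k\|v_k\|^2,$$

where $\rho_k=\langle b_k,v_k\rangle$ and $\gamma_k=\frac23\mu_k^2+\frac13(1+\mu_k)^2$. Since $\mu_k\in[0,1]$,

$$2\mu_k^2\le\gamma_k\le2,\qquad(\mu_k+\tfrac13)^2=\gamma_k-\tfrac29\le\tfrac89\gamma_k\le0.943^2\gamma_k.\tag{7}$$

**Proposition 1.** *If iteration $k$ is regular, then $\Phi_{k+1}\le\Phi_k-\Delta_k/40$.*

*Proof.* Apply (6) at $w=x_k$ and at $w=x_{k-1}$, where $w-z_k$ equals $-\mu_kv_k$ and $-(1+\mu_k)v_k$. Averaging with weights $\frac23,\frac13$ and using (7) gives

$$e_{k+1}\le\tfrac23e_k+\tfrac13e_{k-1}+0.943\cdot2\sqrt{\gamma_k}\,|\rho_k|-0.999\,\gamma_k\|v_k\|^2-0.995\,q_k.\tag{8}$$

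Since $C_{k+1}s_k=0$, we have $K_{k+1}=\mu_k^2\|v_k\|^2_{C_{k+1}}$. By (3), (5) and (7),

$$2K_{k+1}\le\gamma_k\|v_k\|_{B_k}^2-\frac{\gamma_k\rho_k^2}{q_k}\le2K_k+1.001\,\gamma_k\|v_k\|^2+q_k-2\sqrt{\gamma_k}\,|\rho_k|.\tag{9}$$

Add $0.97$ times (9) to (8), and add $\frac13e_k$ to both sides. The result is

$$\Phi_{k+1}\le\Phi_k-0.025\,q_k-0.027\cdot2\sqrt{\gamma_k}\,|\rho_k|-0.028\,\gamma_k\|v_k\|^2\le\Phi_k-\Delta_k/40.\qquad\square$$

The second functional measures distance along a segment pointing against the velocity. Taking the maximum over this segment allows $\mu_k$ to vary arbitrarily. Put $T=14\sqrt\kappa$ and

$$\Psi_k=\max_{0\le\theta\le T}\|x_k-\theta v_k\|_{C_k}^2 .$$

**Proposition 2.** *If iteration $k$ is regular, then $\Psi_k\le103\kappa\Phi_k$ and*

$$\Psi_{k+1}\le\Psi_k-\sqrt\kappa\,\big(10e_{k+1}-2.01e_k+10.99K_k\big)+100\kappa\Delta_k.\tag{10}$$

*Proof.* By (4) and (5), $\|x_k\|_{C_k}^2\le1.01\kappa e_k$. The Cauchy–Schwarz inequality gives

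$$\Psi_k\le\kappa\big(\sqrt{1.01e_k}+14\sqrt{K_k}\big)^2\le\kappa\Big(1.01+\frac{196}{1.94}\Big)\Phi_k\le103\kappa\Phi_k.$$

Let $h(\theta)=\|x_k-\theta v_k\|_{C_k}^2$. This is a convex quadratic with leading coefficient $K_k$, so

$$h(\theta)=(1-\theta/T)h(0)+(\theta/T)h(T)-\theta(T-\theta)K_k .$$

Hence $h(1)$ and $h(T-1)$ are both at most $\Psi_k-13\sqrt\kappa K_k$. Moreover,

$$h(-1)-h(1)=4\langle C_kx_k,v_k\rangle\le2.01\sqrt\kappa\,(e_k+K_k).$$

By convexity,

$$h\le\Psi_k+\sqrt\kappa\,(2.01e_k-10.99K_k)\quad\text{on }[-1,T-1].\tag{11}$$

Fix $\theta\in[0,T]$. Put $\lambda=10\sqrt\kappa$ and $w=z_k-\theta\mu_kv_k=x_k-(\theta-1)\mu_kv_k$. Then $x_{k+1}-\theta v_{k+1}=w+(1-\theta)s_k$. By (3), (5) and $(\langle b_k,w\rangle+\lambda q_k)^2\ge0$,

$$\|x_{k+1}-\theta v_{k+1}\|_{C_{k+1}}^2\le h\big((\theta-1)\mu_k\big)+1.001\|w\|^2+2\lambda\langle b_k,w\rangle+\lambda^2q_k.\tag{12}$$

By (7), $\theta\mu_k\le\lambda\sqrt{\gamma_k}$. Inequality (6) at the point $0$ gives $2\langle b_k,z_k\rangle\le-e_{k+1}-0.999\|z_k\|^2$. Therefore

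$$2\lambda\langle b_k,w\rangle\le-\lambda e_{k+1}-9.99\|z_k\|^2+2\lambda^2\sqrt{\gamma_k}\,|\rho_k|.$$

Young's inequality gives

$$1.001\|w\|^2\le1.001\Big(9.9\|z_k\|^2+\frac{9.9}{8.9}\lambda^2\gamma_k\|v_k\|^2\Big)\le9.99\|z_k\|^2+1.12\lambda^2\gamma_k\|v_k\|^2.$$

So the last three terms of (12) sum to at most $-\lambda e_{k+1}+\lambda^2\Delta_k$. Since $(\theta-1)\mu_k\in[-1,T-1]$, (11) bounds the first term. Maximizing over $\theta$ proves (10). □

**Proposition 3.** *If iterations $0,\dots,N-1$ are regular, then*

$$\sum_{j=k}^N\Phi_j\le750\sqrt\kappa\,\Phi_k\qquad(0\le k\le N).\tag{13}$$

*Proof.* We may assume $k<N$. Proposition 1 gives $\sum_{j=k}^{N-1}\Delta_j\le40\Phi_k$. Summing (10) and dividing by $\sqrt\kappa$ gives

$$7.99\sum_{j=k+1}^Ne_j+10.99\sum_{j=k}^{N-1}K_j\le2.01e_k+(103+4000)\sqrt\kappa\,\Phi_k\le4106\sqrt\kappa\,\Phi_k.$$

By the definition of $\Phi_j$ and the bound $1.94K_N\le\Phi_N\le\Phi_k$,

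$$\sum_{j=k}^N\Phi_j\le\frac43\sum_{j=k+1}^Ne_j+1.94\sum_{j=k}^{N-1}K_j+\frac73\Phi_k\le\Big(0.18\cdot4106\sqrt\kappa+\frac73\Big)\Phi_k\le750\sqrt\kappa\,\Phi_k.\qquad\square$$

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose that*

$$\sigma_0\le10^{-5}\kappa^{-1/4}.\tag{14}$$

*Then, for all $k\ge0$,*

$$F(x_k)-F_*\le4\exp\Big(-\frac{k}{750\sqrt\kappa}\Big)\big(F(x_0)-F_*\big).\tag{15}$$

*If $f$ is quadratic, (14) holds for every $x_0\in\operatorname{dom}\psi$.*

*Proof.* We first show that all iterations are regular. This is clear if $M=0$. Otherwise, let $R=\eta/\hat M$ be the radius of $\mathcal U$. By (14), $e_0\le10^{-4}R^2$. Convexity of $e$ and (4) then give $x_0\in\mathcal U$.

Suppose that all iterations before $k$ are regular. Then $\Phi_k\le\dots\le\Phi_0=\frac43e_0$. For $j\le k$, (4) gives

$$\|z_j\|^2\le(2\|x_j\|+\|x_{j-1}\|)^2\le7\big(\|x_j\|^2+\tfrac13\|x_{j-1}\|^2\big)\le7.01\Phi_j .$$

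In particular, $z_k\in\mathcal U$. For $j<k$ we also have $(1-\eta)\|x_{j+1}\|^2\le\Phi_j$. With (13), this gives

$$\tau_j^2\le7.01\hat M^2\Phi_j\quad(j<k),\qquad\sum_{j<k}\tau_j^2\le7010\sqrt\kappa\,\sigma_0^2<\eta^2.\tag{16}$$

Thus (5) holds for $B_k$.

It remains to show $x_{k+1}\in\mathcal U$. This point minimizes the convex function

$$P(x)=2\big[f(z_k)+\langle\nabla f(z_k),x-z_k\rangle+\psi(x)-F_*\big]+\|x-z_k\|_{B_k}^2 .$$

By (2) and (5),

$$P(x_k)\le e_k+K_k+2\eta\|v_k\|^2\le\Phi_0+8\eta R^2<0.01R^2 .$$

On the boundary of $\mathcal U$, the same bounds and (4) give $P(x)\ge e(x)-4\eta\|x-z_k\|^2\ge(1-17\eta)R^2$. Since $P\le P(x_k)$ on $[x_k,x_{k+1}]$, this segment cannot meet the boundary. So iteration $k$ is regular, which completes the induction.

Now fix $N$, and put $\Theta=750\sqrt\kappa$ and $S_k=\sum_{j=k}^N\Phi_j$. By (13), $S_0\le\Theta\Phi_0$ and $S_{k+1}=S_k-\Phi_k\le(1-1/\Theta)S_k$. If $N\ge\Theta$, take $k=N+1-\lceil\Theta\rceil\ge N-\Theta$. Monotonicity of $\Phi_j$ gives

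$$\Theta\Phi_N\le S_k\le\exp(1-N/\Theta)\,\Theta\Phi_0 .$$

If $N<\Theta$, the bound $\Phi_N\le\exp(1-N/\Theta)\Phi_0$ follows directly from monotonicity. Finally, $e_N\le\Phi_N$ and $\frac43\exp(1)<4$. □

**Remark 1.** The numerical constants have not been optimized. The order $\sqrt\kappa$ cannot be improved in a dimension-free bound. Indeed, for $\psi=0$ and $B_0=LI$, the method moves within the span of the gradients already evaluated, so the lower bound of [2, §2.1.4] applies.

For quadratic $f$ and the classical momentum choices, the constants are small.

**Theorem 2.** *Let $f$ be quadratic, and let Assumptions 1–4 hold.*

1. *For every momentum sequence, $F(x_k)\le F(x_0)$.*
2. *If $\mu_k=\frac{k-1}{k+2}$ for $k\ge1$, then $F(x_k)-F_*\le2\|x_0-x_*\|_{B_0}^2/(k+1)^2$ for $k\geq1$.*
3. *If $\mu_k=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, then $F(x_k)-F_*\le2(1+\kappa^{-1/2})^{-k}(F(x_0)-F_*)$.*

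*Proof.* Put $E_k=B_k-I$. Lemmas 1 and 2 give $0\preceq E_k\preceq(\kappa-1)I$ and $E_{k+1}\preceq C_{k+1}$. By (3),

$$2\langle b_k,w-z_k\rangle-q_k\le\frac{\langle b_k,w-z_k\rangle^2}{q_k}=\|w-z_k\|_{B_k}^2-\|w-x_{k+1}\|_{C_{k+1}}^2 .$$

So Lemma 3 with $\eta=0$ yields

$$e_{k+1}+\|x_{k+1}-w\|_{E_{k+1}}^2\le e(w)+\|z_k-w\|_{E_k}^2.\tag{17}$$

The new metric stands on the left of (17) and the old one on the right. The telescoping argument of Beck and Teboulle [3] therefore needs no comparison between them.

Taking $w=x_k$ shows that $e_k+\|v_k\|_{E_k}^2$ is nonincreasing, which proves part 1.

Next take $w=(1-1/t)x_k$ with $t\ge1$. Since $e-\|\cdot\|^2$ is convex, (17) gives

$$t^2e_{k+1}+\|x_{k+1}+(t-1)v_{k+1}\|_{E_{k+1}}^2\le t(t-1)e_k-(t-1)\|x_k\|^2+\|x_k+t\mu_kv_k\|_{E_k}^2.\tag{18}$$

For part 2, use $t=t_k=(k+2)/2$. Then $t_0=1$, and for $k\geq1$ we have $t_k\mu_k=t_{k-1}-1$ and $t_k(t_k-1)\le t_{k-1}^2$. Hence (18) telescopes to $t_{k-1}^2e_k\le\|x_0\|_{E_0}^2$.

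For part 3, use $t=\sqrt\kappa$. By convexity and $E_k\preceq(t^2-1)I$,

$$\|x_k+t\mu_kv_k\|_{E_k}^2\le\frac t{t+1}\|x_k+(t-1)v_k\|_{E_k}^2+(t-1)\|x_k\|^2 .$$

Also $t(t-1)\le t^3/(t+1)$. So $t^2e_k+\|x_k+(t-1)v_k\|_{E_k}^2$ contracts by the factor $t/(t+1)$ at each step. Its initial value is at most $2\kappa e_0$. □

**Remark 2.** With $B_0=LI$, the schedule in part 2 does not use $m$. By Theorems 1 and 2, for quadratic $f$ a single run without restarts satisfies both the FISTA bound and the accelerated linear bound (15).

## 7 Superlinear Convergence of Nesterov Accelerated BFGS

We use the following theorem of Byrd and Nocedal [15, Theorem 3.2]. Let $B_0\succ0$ be updated by the BFGS formula along arbitrary pairs with $\langle y_k,s_k\rangle>0$. If $A\succ0$ and $\sum_k\|y_k-As_k\|/\|s_k\|<\infty$, then $\|(B_k-A)s_k\|/\|s_k\|\to0$.

**Corollary 7.1.** *Under the hypotheses of Theorem 1, either the method stops at $x_*$, or $\|x_k-x_*\|^{1/k}\to0$.*

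*Proof.* The proof of Theorem 1 shows that $\Phi_k$ decays geometrically, so $\sum_k\tau_k<\infty$ by (16). Hence $\|(B_k-I)s_k\|=o(\|s_k\|)$. Monotonicity of $\partial\psi$ gives $\langle\nabla f(z_k)-\nabla f(0)+b_k,x_{k+1}\rangle\le0$. Since $z_k+b_k=x_{k+1}+(B_k-I)s_k$, (2) implies

$$\|x_{k+1}\|\le\|(B_k-I)s_k\|+\tau_k\|z_k\|.$$

Using $\|s_k\|\le\|x_{k+1}\|+\|z_k\|$, we get $\|x_{k+1}\|=o(\max\{\|x_k\|,\|x_{k-1}\|\})$. The claim follows. □

## 8 Sharpness of the Results

We now return to unweighted variables. In both constructions we prescribe the steps and then build $\psi$ by convex interpolation, as in [16].

Fix $A\succ0$, the momentum, $x_0=0$ and steps $s_0,\dots,s_N$. These determine all $x_k$ and $z_k$. Given $f$ and $B_0$, they also determine $B_1,\dots,B_N$. For $1\le i\le N+1$ and numbers $c_i$, put

$$g_i=(A-B_{i-1})s_{i-1},\qquad G_i(x)=c_i+\langle g_i,x-x_i\rangle+\tfrac12\|x-x_i\|_A^2 .$$

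**Lemma 4.** *Let $G$ be the maximum of $G_1,\dots,G_{N+1}$ and possibly one further quadratic with Hessian $A$. Suppose that $G(x_i)=c_i$ and $\nabla f(z_{i-1})=Az_{i-1}$ for $1\le i\le N+1$. Then $\psi=G-\frac12\|\cdot\|_A^2$ is convex, and the method applied to $f+\psi$ generates $x_1,\dots,x_{N+1}$.*

*Proof.* The function $\psi$ is a maximum of affine functions. The piece with index $k+1$ is active at $x_{k+1}$ and has gradient $g_{k+1}-Ax_{k+1}=-\nabla f(z_k)-B_ks_k$. This is the optimality condition of step 2. □

The convex Broyden update with parameter $\phi\in[0,1]$ is $1-\phi$ times the BFGS update plus $\phi$ times the DFP update

$$V_k^TB_kV_k+\frac{y_ky_k^T}{\langle y_k,s_k\rangle},\qquad V_k=I-\frac{s_ky_k^T}{\langle y_k,s_k\rangle}.$$

**Theorem 3.** *Run Algorithm 1 with Broyden parameter $\phi\in[0,1]$ and constant momentum $\mu>0$. Take the supremum over all $k\ge0$, all problems (1) with quadratic $f$, all $x_0\ne x_*$ in $\operatorname{dom}\psi$, and all $B_0\succeq A$. Then*

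$$\sup\frac{F(x_k)-F_*}{F(x_0)-F_*}=\begin{cases}1,&\phi=0\text{ and }\mu\le1,\\ \infty,&\text{otherwise.}\end{cases}$$

*For $\phi>0$, the supremum is already infinite with $d=2$ and $k=3$.*

*Proof.* The first case is Theorem 2. In the other cases, choose $\nu\in(0,\mu)$, with $\nu>1$ if $\mu>1$, and write $\mu/\nu=1+2\delta$. Take $N=2$ if $\phi>0$, and take $N$ large if $\phi=0$.

*The steps.* Let $u_0,\dots,u_{N-1}$ be an orthonormal basis of $\mathbb R^N$. Prescribe

$$s_k=\nu^{k/2}u_k\quad(k<N),\qquad s_N=-\theta u_0,\qquad\theta=\mu^N/2.$$

Put $\xi_j=\langle u_0,x_j\rangle$. Then $\xi_j=\sum_{l<j}\mu^l$ for $j\le N$, and $\xi_{N+1}=\xi_N+\theta$. For $1\le i\le N$,

$$\langle s_{i-1},x_j\rangle=\begin{cases}0,&j<i,\\ \nu^{i-1}\xi_{j-i+1},&i\le j\le N,\end{cases}\qquad\langle s_{i-1},x_{N+1}-x_N\rangle\ge0.\tag{19}$$

Define $\alpha>0$ by $\alpha^2\xi_N^2=\delta\nu^{N-1}$. Since $\xi_{j+1}\ge\max(1,\mu)\xi_j\geq\sqrt\nu\,\xi_j$ for $j<N$,

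$$\alpha^2\xi_j^2\le\delta\nu^{j-1}\qquad(j\le N).\tag{20}$$

*The matrices.* Put

$$a=\alpha u_0+\varepsilon\sum_{j\ge1}u_j,\qquad A=aa^T+\varepsilon^3I,\qquad f=\tfrac12\|\cdot\|_A^2,\qquad B_0=I+A,$$

and let $\varepsilon\downarrow0$ with $N$ fixed. Both $A$ and $y_ky_k^T/\langle y_k,s_k\rangle$, for $k<N$, tend to $\alpha^2u_0u_0^T$. By induction,

$$B_k\to k\alpha^2u_0u_0^T+\sum_{j\ge k}u_ju_j^T .$$

This holds for $1\le k\le N$ if $\phi=0$, and for $k=1$ with any $\phi$. Hence $g_i\to-s_{i-1}$ for $i\le N$.

Furthermore, $g_{N+1}=\beta\theta u_0+o(1)$, with $\beta$ as follows.

- If $\phi=0$, then $\beta=(N-1)\alpha^2$.
- If $\phi>0$, the secant equation $(B_2-A)u_1=0$ gives $B_2-A=\beta u_0u_0^T$. Here $\beta\to\infty$, because $V_1u_0=u_0-\alpha(\varepsilon+\varepsilon^2)^{-1}u_1$ and $B_1$ has a positive definite limit.

In both cases we may assume $\beta\theta^2\ge2\alpha^2\xi_{N+1}^2$. For $\phi=0$ this holds for large $N$, since $\mu>1$ and $\xi_N\le2\theta/(\mu-1)$.

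*The function $\psi$.* Set

$$c_i=(1+\delta)\sum_{l=i}^{N-1}\nu^l\quad(0\le i\le N),\qquad c_{N+1}=\tfrac12\beta\theta^2 .$$

Include the further quadratic $G_0=\frac12\|\cdot\|_A^2-\delta\nu^{N-1}$. By (19) and (20), the following bounds hold for $1\le i\le N$, up to $o(1)$ terms:

$$\begin{aligned}
G_i(x_j)&\le c_i+(1+\tfrac\delta2)\nu^{i-1}<c_j&&(0\le j<i),\\
G_i(x_j)&\le c_i-(1+2\delta)\textstyle\sum_{l=i}^{j-1}\nu^l+\tfrac\delta2\nu^{j-1}<c_j&&(i<j\le N),\\
G_i(x_{N+1})&\le G_i(x_N)+\tfrac12\alpha^2\xi_{N+1}^2\le\tfrac12c_{N+1},\\
G_{N+1}(x_j)&\le-\tfrac12\beta\theta^2+\tfrac12\alpha^2\xi_{N+1}^2<c_j&&(0\le j\le N).
\end{aligned}$$

Likewise, $G_0(x_j)\le-\frac\delta2\nu^{N-1}$ for $j\le N$, and $G_0(x_{N+1})\le\frac12c_{N+1}$. All margins stay bounded away from zero as $\varepsilon\to0$. So Lemma 4 applies for small $\varepsilon$, with $F=G$.

We have $F(x_0)\le c_0$ and $-\delta\nu^{N-1}\le F_*\le F(x_N)=0$. Therefore

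$$\frac{F(x_{N+1})-F_*}{F(x_0)-F_*}\ge\frac{\beta\theta^2/2}{c_0+\delta\nu^{N-1}}.$$

If $\phi>0$, the right side tends to infinity as $\varepsilon\to0$. If $\phi=0$, then $\beta\theta^2\ge\frac14(N-1)\delta(\mu-1)^2\nu^{N-1}$ and $c_0\le(1+\delta)\nu^N/(\nu-1)$. So the right side tends to infinity with $N$. □

The last result shows that the factor $10^{-5}$ in (14) cannot be replaced by any function of $\kappa$ tending to infinity, whatever absolute constants are used in (15).

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $\Gamma\ge2$, let $N$ be sufficiently large in terms of $\Gamma$, and put $\kappa=16N^2+1$. Then some run of Algorithm 1 with $\mu_k\equiv1$ satisfies Assumptions 1–4 and*

$$\sigma_0\le c\,\Gamma\kappa^{-1/4},\qquad F(x_{N+1})-F_*\ge\tfrac12\Gamma^2\big(F(x_0)-F_*\big).$$

*Proof.* Let $u_0,\dots,u_{N-1},p$ be an orthonormal basis of $\mathbb R^{N+1}$. Put $A=I$, $\bar u=N^{-1/2}\sum_ju_j$ and $\varepsilon=\Gamma/\sqrt N$. Prescribe

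$$s_k=\ell_ku_k,\quad\ell_k=\frac{\sqrt{2N-1-k}}{4N}\quad(k<N),\qquad s_N=4N(\Gamma\bar u-p).$$

For $k\le N$ we have $x_k=\sum_{j<k}(k-j)s_j$ and $\|v_k\|^2\le\frac18$. In particular, $\|z_N-x_k\|\le N$.

*The function $f$.* Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[\frac19,\infty)$. Put $\omega(w)=\langle p,w\rangle\chi(\|w\|^2)$. Then $\|\nabla^2\omega\|\le c_\omega$ for a constant independent of $N$. Define

$$f(x)=\tfrac12\|x\|^2+\varepsilon\sum_{k<N}\ell_k^2\,\omega\Big(\frac{x-x_{k+1}}{\ell_k}\Big).$$

We have $\|x_{k+1}-z_k\|=\ell_k\le\ell_0$. For $j\ne k$, the $u_0$-coordinate of $x_{k+1}$ differs by at least $\ell_0$ from those of $z_j$ ($j\le N$) and $x_{j+1}$ ($j<N$). So the summands have disjoint supports that avoid $z_0,\dots,z_N$. These supports lie in the ball $\|x\|\le N$.

It follows that $\|\nabla^2f-I\|\le c_\omega\varepsilon\le\frac12$ for large $N$, that $\nabla f(z_k)=z_k$, and that $y_k=\ell_k(u_k+\varepsilon p)$ for $k<N$. Take $B_0=pp^T+\kappa\sum_ju_ju_j^T$. By induction,

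$$B_k=pp^T+\sum_{j<k}(u_j+\varepsilon p)(u_j+\varepsilon p)^T+\kappa\sum_{j\ge k}u_ju_j^T\qquad(k\le N).$$

Hence $g_i=-16N^2s_{i-1}$ and $\langle g_i,\bar u\rangle\le-4N$ for $i\le N$. Also, $B_Ns_N=-4Np$.

*The function $\psi$.* Set $c_i=\frac12(2N-i)^2$ for $0\le i\le N$, and $c_{N+1}=8N^2(\Gamma^2-1)$. Then

$$G_{N+1}(x)=\tfrac12\|x-z_N\|^2+4N\langle p,x\rangle,$$

so $G_{N+1}(x_j)\le\frac12N^2\le c_j$ for $j\le N$. For $1\le i\le N$ and $0\le j\le N$,

$$G_i(x_j)\le\tfrac12(2N-i)^2-(2N-i)(j-i)+\tfrac12(j-i)^2=c_j .$$

The same calculation at $z_N=x_N+v_N$ gives $G_i(z_N)\le\frac12N^2$. Therefore

$$\begin{aligned}G_i(x_{N+1})&=G_i(z_N)+\langle g_i+z_N-x_i,s_N\rangle+\tfrac12\|s_N\|^2\\&\le N^2\big(\tfrac12-12\Gamma+8\Gamma^2+8\big)\le c_{N+1}.\end{aligned}$$

So Lemma 4 applies with $G=\max_{1\le i\le N+1}G_i$.

*The constants.* The minimizer $x_*$ of $G$ is a convex combination of the minimizers of the $G_i$. These are $x_i-g_i$ for $i\le N$, and $z_N-4Np$. Each has inner product at least $4N$ with $\bar u-p$, so $\|x_*\|>2N$.

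Thus $f=\frac12\|\cdot\|^2$ within distance $N$ of $x_*$. Consequently $x_*$ minimizes the convex function $F$, and $\nabla^2f(x_*)=I$. The assumptions hold with $m=\frac12$ and $M=c_\omega\varepsilon/N$.

Finally, $F(x_0)\le2N^2$ and $F_*\ge\min G_{N+1}=-8N^2$. This gives $\sigma_0\le13c_\omega\varepsilon\le c\,\Gamma\kappa^{-1/4}$. Since $F(x_{N+1})=c_{N+1}$,

$$\frac{F(x_{N+1})-F_*}{F(x_0)-F_*}\ge\frac{8(\Gamma^2-1)-2}{10}\ge\frac{\Gamma^2}2.\qquad\square$$

## 9 Conclusion

NA-BFGS needs neither an accurate initial Hessian nor a tuned momentum. Within radius of order $\kappa^{-1/4}$, and globally when $f$ is quadratic, every momentum sequence in $[0,1]$ gives the optimal dimension-free order of linear convergence, followed by superlinear convergence. In this regime momentum therefore neither improves nor harms the worst-case order. It does restrict the update: BFGS is the only member of the convex Broyden class that tolerates it.

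The examples of Section 8 use a nonsmooth $\psi$. We do not know whether the same three limits are sharp when $\psi=0$, or whether the radius can be enlarged when the Hessian is Lipschitz everywhere. The best constant in the exponent of (15) also remains open.

## References

[1] Sahu, M.K., Pattanaik, S.R.: Non-asymptotic superlinear convergence of Nesterov accelerated BFGS. Preprint, Optimization Online

[2] Nesterov, Y.: Lectures on Convex Optimization, 2nd edn. Springer (2018)

[3] Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**(1), 183–202 (2009)

[4] O'Donoghue, B., Candès, E.: Adaptive restart for accelerated gradient schemes. Found. Comput. Math. **15**, 715–732 (2015)

[5] Rodomanov, A., Nesterov, Y.: New results on superlinear convergence of classical quasi-Newton methods. J. Optim. Theory Appl. **188**, 744–769 (2021)

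[6] Jin, Q., Mokhtari, A.: Non-asymptotic superlinear convergence of standard quasi-Newton methods. Math. Program. **200**, 425–473 (2023)

[7] Tyurin, A., Pham, Q., Khrulkov, V., Oseledets, I.: LongTails: automated research in optimization. arXiv:2611.13872, Table 17 (2026)

[8] Ninomiya, H.: Neural network training based on quasi-Newton method using Nesterov's accelerated gradient. IEEE Region 10 Conference (TENCON), 51–54 (2016)

[9] Jiang, K., Sun, D., Toh, K.-C.: An inexact accelerated proximal gradient method for large scale linearly constrained convex SDP. SIAM J. Optim. **22**(3), 1042–1064 (2012)

[10] Bonettini, S., Porta, F., Ruggiero, V.: A variable metric forward-backward method with extrapolation. arXiv:1506.02900 (2015)

[11] Ghanbari, H., Scheinberg, K.: Proximal quasi-Newton methods for regularized convex optimization with linear and accelerated sublinear convergence rates. arXiv:1607.03081 (2016)

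[12] Jiang, R., Mokhtari, A.: Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. arXiv:2306.02212 (2023)

[13] Scieur, D.: Adaptive quasi-Newton and Anderson acceleration framework with explicit global (accelerated) convergence rates. arXiv:2305.19179 (2023)

[14] Komornik, V.: Exact Controllability and Stabilization: The Multiplier Method. Masson, Paris (1994)

[15] Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**(3), 727–739 (1989)

[16] Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
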